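\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\FBE}{\varphi_{\gamma}^{\mathrm{FB}}}
\newcommand{\DRE}{\varphi_{\gamma}^{\mathrm{DR}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\lev}{lev}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{The Douglas-Rachford envelope is the objective function\\ up to a change of variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
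The Douglas-Rachford envelope of a weakly convex problem is known to epi-converge to the objective function as the stepsize vanishes. We show that an exact relationship holds at each fixed stepsize. If the objective is finite-valued, it takes the value of the envelope at exactly one point of the segment joining the two proximal iterates, and this point defines a homeomorphism of the whole space. This follows from a general fact: under mild assumptions, a difference of convex functions and its Toland dual differ only by a homeomorphism. Next, we prove that the envelopes solve a transport equation in the stepsize. Its flow yields a Lipschitz map that sends each sublevel set of the envelope onto that of the objective, even under constraints. Over the interior of the domain this map has a $1/2$-H\"older inverse, and the exponent is optimal. Finally, the Douglas-Rachford and forward-backward envelopes, and for small stepsizes the prox-linear envelope, are bi-Lipschitz reparametrizations of the Moreau envelope of the objective. No second-order, nondegeneracy or semialgebraicity assumption is used.
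\end{abstract}

\section{Introduction and motivation}\label{s:intro}

Splitting methods minimize a sum of functions by treating one term at a time. In the absence of convexity, they are usually analyzed through a merit function that stands in for the objective, so it matters how much of the problem survives this substitution. We study the question for
\begin{equation}\label{problem}
\min_{x\in\R^d}\ \varphi(x)=f(x)+g(x),
\end{equation}
where $f:\R^d\to\R$ has a Lipschitz continuous gradient, and $g:\R^d\to\R\cup\{+\infty\}$ is proper, lower semicontinuous (lsc) and weakly convex. With stepsize $\gamma>0$ and relaxation parameter $\lambda>0$, the Douglas-Rachford (DR) method \cite{LM} reads
\begin{equation}\label{DR}
x^k=\prox_{\gamma f}(z^k),\qquad y^k=\prox_{\gamma g}(2x^k-z^k),\qquad z^{k+1}=z^k+\lambda(y^k-x^k).
\end{equation}
The merit functions of the forward-backward (FB) and DR methods are the forward-backward envelope (FBE) \cite{PB,TSP} and the Douglas-Rachford envelope (DRE) \cite{PSB,TP}:
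\begin{equation}\label{envelopes}
\FBE(x)=\min_{y}\Big\{f(x)+\langle\nabla f(x),y-x\rangle+g(y)+\frac1{2\gamma}\|y-x\|^2\Big\},\qquad \DRE=\FBE\circ\prox_{\gamma f}.
\end{equation}
For $f=0$, both reduce to the Moreau envelope of $g$.

Envelopes have so far been compared with the objective one property at a time. They preserve the optimal value and the global minimizers \cite{TSP,TP}. Strong local minimizers are treated in \cite{TSP} under second-order assumptions. Strict saddle points are treated in \cite{LY} for smooth data, and in \cite{DD,A25} in the presence of an active manifold. Kurdyka-{\L}ojasiewicz exponents pass from the objective to the FBE \cite{YLP}. Most recently, Guan and So \cite{GS} identified the second subderivative of the Moreau envelope at the critical points of any weakly convex function. A comparison of the functions as a whole was proposed by Atenas \cite{A23}, who proved that $\epi\FBE$ and $\epi\DRE$ converge to $\epi\varphi$ as $\gamma\downarrow0$, and suggested that all methods of proximal type should behave in this way.

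The method \eqref{DR}, however, runs with a fixed $\gamma$, and epi-convergence says nothing about an individual member of a family of functions. We therefore ask: \emph{for a fixed stepsize, what distinguishes the envelope from the objective function?} When $g$ is finite-valued, the answer is that only the coordinates do. Theorem~\ref{t:segment} gives an explicit homeomorphism $\Theta$ of $\R^d$ such that
\begin{equation}\label{main}
\DRE=\varphi\circ\Theta,\qquad\text{and}\qquad \Theta(z^k)\in[y^k,x^k].
\end{equation}
Thus all level sets of the two functions are homeomorphic by a single map, and every critical point keeps its topological type, however degenerate or nonisolated it is. Moreover, DR splitting is conjugate to a descent method for $\varphi$ itself. We deduce \eqref{main} from a theorem on Toland's duality \cite{To}, which classically relates the infima and critical points of $G-H$ and $H^*-G^*$, for convex $G$ and $H$. Theorem~\ref{t:toland} gives conditions under which these two functions differ only by a homeomorphism.

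Our second contribution concerns constraints and the regularity of the change of variables. For extended-valued $g$, Theorem~\ref{t:transport} provides a Lipschitz map $\Psi$ with
\begin{equation}\label{epi}
\epi\varphi=\{(\Psi(z),\alpha):(z,\alpha)\in\epi\DRE\},
\end{equation}
an exact counterpart of the epi-approximation in \cite{A23}. Over the interior of $\dom g$, this map has a locally $1/2$-H\"older inverse, which is best possible. In addition, the DRE is always the Moreau envelope of the full sum $f+g$ in bi-Lipschitz coordinates (Corollary~\ref{c:moreau}). For small stepsizes, so are the envelopes of a general class of methods of proximal type (Theorem~\ref{t:models}).

Two earlier results on changes of variables are close to ours. Themelis, Hermans and Patrinos \cite[Lemma 6]{THP} showed that the FBE is a reparametrization of a difference of two Moreau envelopes. That identity relates two envelopes with the same stepsize, and it is our starting point for reaching $\varphi$. In symplectic geometry, Golubitsky and Guillemin \cite{GG} and Offen \cite{Of} showed that different generating functions of a Lagrangian intersection are (stably) equivalent. This is a counterpart of Theorem~\ref{t:toland} for germs of $C^\infty$ functions. Like them, we use Moser's path method \cite{Mo}, and Section~\ref{s:models} borrows from Kuo \cite{Ku} the idea of absorbing a perturbation by moving along the gradient. To our knowledge, the global nonsmooth statement \eqref{main} is new even for the Moreau envelope of a weakly convex function.

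Section~\ref{s:background} collects the facts we need. Section~\ref{s:segment} proves \eqref{main}, and Section~\ref{s:transport} proves \eqref{epi}. Other methods of proximal type are the subject of Section~\ref{s:models}. The examples in Section~\ref{s:examples} show that the stepsize range and the H\"older exponent are sharp, and Section~\ref{s:final} contains final comments.

\section{Background material}\label{s:background}

\subsection{Notation and the Moreau envelope}

We write $I$ for the identity map, $[y,x]$ for the closed segment between two points, and $\lev_\alpha\psi=\{x:\psi(x)\le\alpha\}$ for $\alpha\in\R$. A function $\psi$ is $L$-smooth if it is differentiable with $L$-Lipschitz gradient, $\rho$-weakly convex if $\psi+\frac\rho2\|\cdot\|^2$ is convex, and supercoercive if $\psi(x)/\|x\|\to+\infty$ as $\|x\|\to\infty$. We allow $L=0$ and $\rho=0$. The limiting subdifferential is $\partial\psi$, and $x$ is critical if $0\in\partial\psi(x)$.

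Two functions are \emph{topologically equivalent} if $\psi_1=\psi_2\circ\Theta$ for a homeomorphism $\Theta$ of $\R^d$. They are \emph{bi-Lipschitz equivalent} if $\Theta$ and $\Theta^{-1}$ can be chosen globally Lipschitz. Recall that a locally bounded map with closed graph is continuous.

The Moreau envelope is $e_s\psi(u)=\inf_p\{\psi(p)+\frac1{2s}\|p-u\|^2\}$, and $\prox_{s\psi}(u)$ is the set of minimizers. The following facts are standard; see \cite{RW}, \cite[Lemma 2.5]{DD} and \cite{RLP}.

\begin{lemma}\label{l:moreau}
Let $\psi$ be proper, lsc and $\rho$-weakly convex, and let $s>0$ satisfy $s\rho<1$.
\begin{itemize}
\item[(i)] $\prox_{s\psi}$ is single-valued, monotone and $(1-s\rho)^{-1}$-Lipschitz, and $p=\prox_{s\psi}(u)$ if and only if $u-p\in s\,\partial\psi(p)$.
\item[(ii)] $e_s\psi(u)$ is continuously differentiable in $(s,u)$, with
\[
\nabla e_s\psi(u)=s^{-1}\big(u-\prox_{s\psi}(u)\big),\qquad \partial_s e_s\psi(u)=-\tfrac12\|\nabla e_s\psi(u)\|^2.
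\]
\item[(iii)] $\nabla e_s\psi$ is Lipschitz with constant $\max\{s^{-1},\rho(1-s\rho)^{-1}\}$.
\end{itemize}
\end{lemma}

Items (i) and (ii) imply
\begin{equation}\label{onesided}
-\frac{\rho}{1-s\rho}\|u-v\|^2\le\langle\nabla e_s\psi(u)-\nabla e_s\psi(v),u-v\rangle\le\frac1s\|u-v\|^2.
\end{equation}
Since $p=\prox_{s\psi}(p+sw)$ for $w\in\partial\psi(p)$, they also imply
\begin{equation}\label{gradbound}
\|\nabla e_s\psi(p)\|\le(1-s\rho)^{-1}\|w\|\qquad\text{for all }w\in\partial\psi(p).
\end{equation}

\subsection{Splitting envelopes in dual form}

Our standing assumption is
\begin{equation}\label{A}\tag{A}
\begin{gathered}
f\text{ is $L$-smooth},\qquad g\text{ is proper, lsc and $\rho$-weakly convex},\\
\gamma>0\quad\text{and}\quad\gamma\max\{L,\rho\}<1.
\end{gathered}
\end{equation}
The function $-f$ is $L$-weakly convex, so for $s\in(0,\gamma]$ we may define
\[
x_s=\prox_{s(-f)}=(I-s\nabla f)^{-1},\qquad y_s=\prox_{sg},\qquad E_s=e_sg-e_s(-f).
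\]
The function $E_s$ is the envelope introduced in \cite{THP}. If $u=x-s\nabla f(x)$, then $x_s(u)=x$ and $-e_s(-f)(u)=f(x)-\frac s2\|\nabla f(x)\|^2$. Completing the square in \eqref{envelopes} gives, as in \cite[Lemma 6]{THP},
\begin{equation}\label{dualform}
\varphi_s^{\mathrm{FB}}=E_s\circ(I-s\nabla f),\qquad \DRE=E_\gamma\circ R,
\end{equation}
where $R=2\prox_{\gamma f}-I=(I-\gamma\nabla f)\circ(I+\gamma\nabla f)^{-1}$. Because $\gamma L<1$, the maps $I\pm s\nabla f$ and $R$ are bi-Lipschitz homeomorphisms of $\R^d$, and $R$ has Lipschitz constant $\frac{1+\gamma L}{1-\gamma L}$. In \eqref{DR}, $x^k=x_\gamma(Rz^k)$ and $y^k=y_\gamma(Rz^k)$.

For a proper lsc convex function $F$ with conjugate $F^*$, let
\[
D_F(q,u)=F(q)+F^*(u)-\langle q,u\rangle.
\]
This gap is nonnegative and convex in each argument, and it vanishes exactly when $q\in\partial F^*(u)$. The functions
\begin{equation}\label{GH}
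G_s=\tfrac12\|\cdot\|^2+sg,\qquad H_s=\tfrac12\|\cdot\|^2-sf
\end{equation}
are strongly convex, with $G_s^*=\frac12\|\cdot\|^2-s\,e_sg$ and $H_s^*=\frac12\|\cdot\|^2-s\,e_s(-f)$. Hence
\begin{equation}\label{toland}
s\varphi=G_s-H_s,\qquad sE_s=H_s^*-G_s^*,\qquad \nabla G_s^*=y_s,\qquad\nabla H_s^*=x_s,
\end{equation}
and therefore
\begin{equation}\label{gap}
s\big(\varphi(q)-E_s(u)\big)=D_{G_s}(q,u)-D_{H_s}(q,u).
\end{equation}
Taking $q=y_s(u)$ and $q=x_s(u)$ recovers the known bounds
\begin{equation}\label{sandwich}
\varphi(y_s(u))\le E_s(u)\le\varphi(x_s(u)).
\end{equation}

\section{Topological equivalence through duality}\label{s:segment}

If $\varphi$ is continuous, \eqref{sandwich} shows that it takes the value of the envelope somewhere between the two proximal points. We prove that it does so only once, and that each point of $\R^d$ arises in this way exactly once. The argument uses only the convex structure in \eqref{toland}, so we give it in that generality.

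\subsection{A difference of convex functions and its Toland dual}

In this subsection, $G,H:\R^d\to\R$ are strictly convex and supercoercive, and $H$ is differentiable. Then $G^*$ and $H^*$ are finite, supercoercive and continuously differentiable, $H^*$ is strictly convex, and $\nabla H^*=(\nabla H)^{-1}$ \cite[Sections 13, 25 and 26]{Ro}. Put
\[
\psi=G-H,\qquad\psi^\sharp=H^*-G^*,\qquad P_t=(1-t)\nabla G^*+t\nabla H^*\quad(0\le t\le1),
\]
so that
\begin{equation}\label{gap2}
\psi(q)-\psi^\sharp(u)=D_G(q,u)-D_H(q,u).
\end{equation}
We call $u$ critical if it is critical for $\psi^\sharp$, that is, if $P_0(u)=P_1(u)$. The next two lemmas examine the relation $q=P_t(u)$, first with $u$ fixed and then with $q$ fixed.

\begin{lemma}\label{l:first}
If $u$ is critical, then $\psi(P_t(u))=\psi^\sharp(u)$ for all $t$. Otherwise, the function $t\mapsto\psi(P_t(u))-\psi^\sharp(u)$ is continuous and strictly increasing on $[0,1]$, negative at $0$ and positive at $1$.
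\end{lemma}

\begin{proof}
If $u$ is critical, both gaps in \eqref{gap2} vanish at $q=P_t(u)$. Otherwise, $t\mapsto D_G(P_t(u),u)$ is continuous, strictly convex, nonnegative and zero at $t=0$, hence strictly increasing. In the same way, $t\mapsto D_H(P_t(u),u)$ is strictly decreasing and zero at $t=1$. Now use \eqref{gap2}.
\end{proof}

\begin{lemma}\label{l:second}
For $q\in\R^d$ and $t\in(0,1]$, the equation $P_t(u)=q$ has a unique solution $u_t$. It is continuous in $t$, and it remains bounded when $t$ ranges over $(0,1]$ and $q$ over a bounded set. If $u_1$ is critical, then $u_t=u_1$ for all $t$. Otherwise, $t\mapsto\psi^\sharp(u_t)$ is strictly decreasing.
\end{lemma}

\begin{proof}
The function
\[
J_t(u)=(1-t)D_G(q,u)+tD_H(q,u)=D_G(q,u)+t\big(\psi^\sharp(u)-\psi(q)\big)
\]
is strictly convex and coercive, with gradient $P_t(u)-q$. Its minimizer $u_t$ is thus the only solution, and $u_1=\nabla H(q)$. Moreover,
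\[
\min\{D_G(q,u_t),D_H(q,u_t)\}\le J_t(u_t)\le J_t(u_1)\le D_G(q,\nabla H(q)).
\]
For $q$ in a bounded set, the right-hand side is bounded, while both gaps tend to $+\infty$ as $\|u\|\to\infty$, uniformly in $q$. This proves boundedness. Continuity in $t$ follows, as the graph of $t\mapsto u_t$ is closed in $(0,1]\times\R^d$.

If $u_1$ is critical, then $P_t(u_1)=q$ for all $t$, so $u_t=u_1$. Suppose that $u_1$ is not critical, and let $t\ne t'$. If $u_t=u_{t'}$, then the affine map $\tau\mapsto P_\tau(u_t)$ takes the value $q$ twice, so it is constant. Then $u_t$ is critical and equal to $u_1$, a contradiction. Hence $J_t(u_t)<J_t(u_{t'})$ and $J_{t'}(u_{t'})<J_{t'}(u_t)$. Adding these inequalities gives $(t-t')\big(\psi^\sharp(u_t)-\psi^\sharp(u_{t'})\big)<0$.
\end{proof}

\begin{theorem}[Topological equivalence: Toland duality]\label{t:toland}
Suppose $G,H:\R^d\to\R$ are strictly convex and supercoercive, and $H$ is differentiable. For each $u\in\R^d$, there is exactly one point $\theta(u)\in[\nabla G^*(u),\nabla H^*(u)]$ such that
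\[
(G-H)(\theta(u))=(H^*-G^*)(u),
\]
and $\theta$ is a homeomorphism of $\R^d$.
\end{theorem}

\begin{proof}
By Lemma~\ref{l:first}, $\theta(u)$ exists, is unique, and equals $P_t(u)$ for some $t\in(0,1)$. Consequently, in the notation of Lemma~\ref{l:second},
\[
\theta^{-1}(q)=\{u_t:\ t\in(0,1),\ \psi^\sharp(u_t)=\psi(q)\}.
\]
If $u_1$ is critical, the two lemmas show that this set is $\{u_1\}$.

Suppose $u_1$ is not critical. Since $q=P_1(u_1)$, Lemma~\ref{l:first} gives $\psi^\sharp(u_1)<\psi(q)$. Let $u_0$ be a cluster point of $u_t$ as $t\downarrow0$, so that $P_0(u_0)=q$. The point $u_0$ is not critical, for otherwise $P_1(u_0)=q$ and $u_1=u_0$ would be critical. Thus $\psi^\sharp(u_0)>\psi(q)$, again by Lemma~\ref{l:first}. The continuous strictly decreasing function $t\mapsto\psi^\sharp(u_t)$ therefore takes the value $\psi(q)$ at exactly one $t\in(0,1)$. This proves that $\theta$ is a bijection.

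The graph of $\theta$ is the set of pairs $(u,q)$ with $q\in[P_0(u),P_1(u)]$ and $\psi(q)=\psi^\sharp(u)$, which is closed. The map $\theta$ is locally bounded because $P_0$ and $P_1$ are, and $\theta^{-1}$ is locally bounded by Lemma~\ref{l:second}. Hence both maps are continuous.
\end{proof}

\subsection{Douglas-Rachford splitting as a descent method for the objective}

We now return to problem \eqref{problem}.

\begin{theorem}[Topological equivalence: Douglas-Rachford envelope]\label{t:segment}
Suppose \eqref{A} holds and $g$ is finite-valued. Given $z\in\R^d$, let $x=\prox_{\gamma f}(z)$ and $y=\prox_{\gamma g}(2x-z)$. There is exactly one point $\Theta(z)\in[y,x]$ such that
\[
\varphi(\Theta(z))=\DRE(z),
\]
and $\Theta$ is a homeomorphism of $\R^d$. In particular, $\varphi$, $\FBE$ and $\DRE$ are topologically equivalent.
\end{theorem}

\begin{proof}
The functions $G_\gamma$ and $H_\gamma$ in \eqref{GH} satisfy the assumptions of Theorem~\ref{t:toland}. By \eqref{dualform} and \eqref{toland}, the claim holds with $\Theta=\theta\circ R$. The FBE is the DRE composed with the homeomorphism $I+\gamma\nabla f$.
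\end{proof}

The envelopes are finite, so finiteness of $g$ is also necessary for this equivalence. For the algorithm, the theorem turns descent for the DRE into descent for $\varphi$.

\begin{corollary}\label{c:descent}
In the setting of Theorem~\ref{t:segment}, suppose $\argmin\varphi\neq\varnothing$, $\lambda\in(0,2)$ and $2\gamma L<2-\lambda$. Let $T$ be the map $z^k\mapsto z^{k+1}$ in \eqref{DR}. Then $S=\Theta\circ T\circ\Theta^{-1}$ is continuous, its fixed points are the critical points of $\varphi$, and for some $c>0$,
\[
\varphi(S(q))\le\varphi(q)-c\|S(q)-q\|^2\qquad\text{for all }q\in\R^d.
\]
\end{corollary}

\begin{proof}
Continuity is clear. By Lemma~\ref{l:moreau}(i), $x=y$ holds if and only if $0\in\partial\varphi(x)$, and in that case $\Theta(z)=x$. As $\prox_{\gamma f}$ is onto, this identifies the fixed points. Under the present assumptions, \cite[Theorem 4.1]{TP} gives $c_0>0$ with $\DRE(Tz)\le\DRE(z)-c_0\|Tz-z\|^2$ for all $z$. Let $x^+,y^+$ be the proximal points associated with $Tz$. Then
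\[
\|\Theta(Tz)-\Theta(z)\|\le\|y^+-x^+\|+\|x^+-x\|+\|x-y\|.
\]
Since $x$ and $y$ are Lipschitz functions of $z$, and $\lambda\|x-y\|=\|Tz-z\|$, the right-hand side is at most a constant times $\|Tz-z\|$. The result follows from $\DRE=\varphi\circ\Theta$.
\end{proof}

\begin{remark}
We add three observations.
\begin{itemize}
\item The map $\Theta$ carries every level set and sublevel set of the DRE onto that of $\varphi$, and it agrees with $\prox_{\gamma f}$ at the fixed points of $T$. Local minimizers, local maximizers, critical groups and mountain pass values therefore correspond.
\item By Lemma~\ref{l:first}, $\Theta(z^k)$ can be found by bisection on $[y^k,x^k]$. If $f$ and $g$ are semialgebraic, so is $\Theta$, by the Tarski-Seidenberg theorem. This covers the least squares problems with MCP and SCAD penalties in \cite{A23}, whenever \eqref{A} holds.
\item Theorem~\ref{t:toland} does not need a Lipschitz gradient. Replace $\frac12\|y-x\|^2$ in \eqref{envelopes} by the Bregman distance of a differentiable kernel $h$. The FBE becomes $\gamma^{-1}(H^*-G^*)\circ\nabla H$, with $G=h+\gamma g$ and $H=h-\gamma f$. It is thus topologically equivalent to $\varphi$ whenever these two functions are finite, strictly convex and supercoercive.
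\end{itemize}
\end{remark}

\section{Exact epigraphic representation through transport}\label{s:transport}

From now on, $g$ may take the value $+\infty$. We construct a second change of variables, independent of Section~\ref{s:segment}, by following the level sets of $E_s$ as $s$ decreases from $\gamma$ to $0$.

\subsection{A transport equation in the stepsize}

Each of the two terms of $E_s$ solves the Hamilton-Jacobi equation in Lemma~\ref{l:moreau}(ii). Subtracting the two equations and factoring the difference of squares, we obtain
\begin{equation}\label{pde}
\partial_sE_s+\langle b_s,\nabla E_s\rangle=0,\qquad b_s=\frac12\big(\nabla e_sg+\nabla e_s(-f)\big)=\frac{2I-x_s-y_s}{2s}.
\end{equation}
The field $b_s(u)$ is continuous in $(s,u)$. It is globally Lipschitz in $u$, uniformly for $s$ in compact subsets of $(0,\gamma]$. Hence exactly one solution of $u'(s)=b_s(u(s))$ passes through each point of $(0,\gamma]\times\R^d$, and it is defined on all of $(0,\gamma]$. We call these solutions trajectories, and denote by $\Gamma_s$ the bijection $u(\gamma)\mapsto u(s)$ of $\R^d$.

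\begin{lemma}\label{l:flow}
Suppose \eqref{A} holds. For all $s\in(0,\gamma]$, $E_s\circ\Gamma_s=E_\gamma$, and for all $u,v\in\R^d$,
\begin{equation}\label{distortion}
\sqrt{\frac{s(1-\gamma L)}{\gamma}}\,\|u-v\|\le\|\Gamma_s(u)-\Gamma_s(v)\|\le\frac{\|u-v\|}{\sqrt{(1-\gamma L)(1-\gamma\rho)}}.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{pde}, $E_s(u(s))$ is constant along each trajectory. Let $\delta(s)>0$ be the distance between two distinct trajectories. The map $\nabla e_s(-f)=-\nabla f\circ x_s$ is Lipschitz with constant $L/(1-sL)$. Together with \eqref{onesided} for $g$, this gives
\[
-\frac{\rho}{2(1-s\rho)}-\frac{L}{2(1-sL)}\le\frac{d}{ds}\log\delta(s)\le\frac1{2s}+\frac{L}{2(1-sL)}.
\]
Integrate over $[s,\gamma]$, and use $\int_s^\gamma\frac{a}{1-\sigma a}\,d\sigma\le-\log(1-\gamma a)$ for $a\in\{L,\rho\}$.
\end{proof}

The field $b_s$ may be of order $1/s$ outside $\dom g$. Along a trajectory, however, conservation of $E_s$ keeps the speed integrable.

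\begin{lemma}\label{l:limit}
Suppose \eqref{A} holds. As $s\downarrow0$, the maps $\Gamma_s$ and $y_s\circ\Gamma_s$ converge uniformly on bounded sets to the same map $\Gamma_0$. Moreover, for each $\alpha\in\R$ there is $K_\alpha$ such that
\begin{equation}\label{apriori}
1+\|u\|\le K_\alpha(1+\|\Gamma_s(u)\|)\qquad\text{for all }u\in\lev_\alpha E_\gamma,\ s\in(0,\gamma].
\end{equation}
\end{lemma}

\begin{proof}
Fix $\alpha$, and fix $\gamma'>\gamma$ with $\gamma'\rho<1$. Let $s\in(0,\gamma]$, $v\in\lev_\alpha E_s$ and $y=y_s(v)$. Since $e_s(-f)\le-f$,
\[
e_{\gamma'}g(v)+\Big(\frac1{2s}-\frac1{2\gamma'}\Big)\|v-y\|^2\le g(y)+\frac1{2s}\|v-y\|^2=e_sg(v)\le\alpha-f(v).
\]
The coefficient on the left is at least $(1-\gamma/\gamma')/(2s)$. The function $f+e_{\gamma'}g$ has a Lipschitz gradient, so its absolute value grows at most quadratically. Also, $\|v-x_s(v)\|\le s\|\nabla f(v)\|/(1-\gamma L)$ by \eqref{gradbound}. Hence, for a constant $C$ independent of $s$ and $v$,
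\begin{equation}\label{speed}
\|v-x_s(v)\|+\|v-y_s(v)\|\le C\sqrt s\,(1+\|v\|).
\end{equation}

Now consider a trajectory with $E_\gamma(u(\gamma))\le\alpha$. By Lemma~\ref{l:flow}, \eqref{speed} applies to $v=u(s)$, so $\|u'(s)\|\le C(1+\|u(s)\|)/(2\sqrt s)$. Gronwall's inequality, in either direction of time, gives
\[
1+\|u(s)\|\le e^{C\sqrt\gamma}(1+\|u(s')\|)\qquad\text{for all }s,s'\in(0,\gamma].
\]
This proves \eqref{apriori}. It also yields
\[
\|u(s)-u(s')\|\le Ce^{C\sqrt\gamma}(1+\|u(\gamma)\|)\,|\sqrt s-\sqrt{s'}|.
\]
Every bounded set lies in some $\lev_\alpha E_\gamma$, so $\Gamma_s$ converges uniformly on it. By \eqref{speed}, $y_s\circ\Gamma_s$ converges uniformly to the same limit.
\end{proof}

\subsection{The epigraph of the objective as an image}

The following is the main result of this section. Its first item is identity \eqref{epi}.

\begin{theorem}[Exact epigraphic representation]\label{t:transport}
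Suppose \eqref{A} holds. The map $\Psi=\Gamma_0\circ R$ is Lipschitz with constant $(1+\gamma L)(1-\gamma L)^{-3/2}(1-\gamma\rho)^{-1/2}$, and it has the following properties.
\begin{itemize}
\item[(i)] $\Psi(\lev_\alpha\DRE)=\lev_\alpha\varphi$ for every $\alpha\in\R$.
\item[(ii)] For every $\alpha\in\R$, the restriction $\Psi:\lev_\alpha\DRE\to\lev_\alpha\varphi$ is a homotopy equivalence.
\item[(iii)] Let $U=\inte\dom g$. Then $\DRE=\varphi\circ\Psi$ on $\Psi^{-1}(U)$, and $\Psi:\Psi^{-1}(U)\to U$ is a homeomorphism whose inverse is locally $1/2$-H\"older continuous.
\end{itemize}
\end{theorem}

\begin{proof}
The Lipschitz constant comes from \eqref{distortion} and from that of $R$. In view of \eqref{dualform}, it suffices to prove the three items with $E_\gamma$ and $\Gamma_0$ in place of $\DRE$ and $\Psi$.

(i) Let $Y_s=y_s\circ\Gamma_s$ for $s\in(0,\gamma]$, and $Y_0=\Gamma_0$. By \eqref{sandwich} and Lemma~\ref{l:flow}, $\varphi\circ Y_s\le E_\gamma$ for $s>0$. By Lemma~\ref{l:limit} and lower semicontinuity, the same holds for $s=0$. Thus $\Gamma_0(\lev_\alpha E_\gamma)\subseteq\lev_\alpha\varphi$.

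Conversely, let $\varphi(q)\le\alpha$. Put $v^s=q-s\nabla f(q)$ and $u^s=\Gamma_s^{-1}(v^s)$. Since $x_s(v^s)=q$, \eqref{sandwich} gives $E_\gamma(u^s)=E_s(v^s)\le\alpha$. By \eqref{apriori}, the points $u^s$ are bounded. If $u$ is a cluster point as $s\downarrow0$, then $E_\gamma(u)\le\alpha$. Uniform convergence on bounded sets gives $\Gamma_0(u)=\lim v^s=q$.

(ii) The family $(Y_s)_{s\in[0,\gamma]}$ is a homotopy between $\Gamma_0$ and $y_\gamma$, as maps from $\lev_\alpha E_\gamma$ to $\lev_\alpha\varphi$. By \eqref{sandwich}, $j=I-\gamma\nabla f$ maps $\lev_\alpha\varphi$ into $\lev_\alpha E_\gamma$. We check that $j$ is a homotopy inverse of $y_\gamma$, writing $G=G_\gamma$ and $H=H_\gamma$.

Let $q\in\lev_\alpha\varphi$, $u=j(q)$ and $q'\in[y_\gamma(u),q]$. Since $D_G(\cdot,u)$ is convex and minimal at $y_\gamma(u)$, we have $D_G(q',u)\le D_G(q,u)$. Also $D_H(q',u)\ge0=D_H(q,u)$. So $\varphi(q')\le\varphi(q)$ by \eqref{gap}.

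Similarly, let $u\in\lev_\alpha E_\gamma$, $q=y_\gamma(u)$ and $u'\in[j(q),u]$. Then $D_H(q,u')\le D_H(q,u)$ and $D_G(q,u')\ge0=D_G(q,u)$, so $E_\gamma(u')\le E_\gamma(u)$. Thus the linear homotopies from $y_\gamma\circ j$ and $j\circ y_\gamma$ to the identity stay in the respective sublevel sets.

(iii) Let $K\subset U$ be compact, and choose $\eps>0$ so that the closed $\eps$-neighborhood $K_\eps$ of $K$ lies in $U$. The sets $\partial g(p)$, $p\in K_\eps$, are nonempty and uniformly bounded. By \eqref{gradbound}, there is $M>0$ with $\|b_s\|\le M$ on $K_\eps$ for all $s\in(0,\gamma]$. Let $s_0=\min\{\gamma,\eps/M\}$. A trajectory whose limit at $s=0$ lies in $K$ cannot leave $K_\eps$ before time $s_0$. Hence
\[
\|\Gamma_s(u)-\Gamma_0(u)\|\le Ms\qquad\text{whenever }\Gamma_0(u)\in K\text{ and }s\le s_0.
\]
Suppose $\Gamma_0(u),\Gamma_0(v)\in K$, and let $\delta=\|\Gamma_0(u)-\Gamma_0(v)\|$. The lower bound in \eqref{distortion} yields
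\[
\sqrt{s(1-\gamma L)/\gamma}\;\|u-v\|\le\delta+2Ms\qquad\text{for all }s\in(0,s_0].
\]
If $\delta=0$, divide by $\sqrt s$ and let $s\downarrow0$ to get $u=v$. If $0<\delta\le2Ms_0$, take $s=\delta/(2M)$. In both cases,
\begin{equation}\label{holder}
\|u-v\|^2\le\frac{8M\gamma}{1-\gamma L}\,\|\Gamma_0(u)-\Gamma_0(v)\|.
\end{equation}
So each $q\in U$ has at most one preimage. Item (i) with $\alpha=\varphi(q)$ provides a preimage $u$ with $E_\gamma(u)\le\varphi(q)$, and equality holds because $\varphi\circ\Gamma_0\le E_\gamma$. Finally, \eqref{holder} is the local H\"older estimate for the inverse.
\end{proof}

\begin{remark}
The factor $\frac12$ in \eqref{pde} is what makes item (iii) work. Take $f=0$. The characteristics of the Hamilton-Jacobi equation move with velocity $\nabla e_sg$ and end at $\prox_{\gamma g}(u)$, so they merge at the kinks of $g$. Our trajectories move with half that velocity. The distance between two of them shrinks at worst like $\sqrt s$, whereas two curves of bounded speed that meet at $s=0$ are within $O(s)$ of each other.
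\end{remark}

\section{Other methods of proximal type}\label{s:models}

A general method of proximal type minimizes, at each step, a model of $\varphi$ built at the current point $x$, plus a quadratic term; see \cite{DIL}. We write the model as $\varphi+\omega(x,\cdot)$, and define the envelope of the method by
\begin{equation}\label{modelenv}
\varphi_\gamma^\omega(x)=\inf_y\Big\{\varphi(y)+\omega(x,y)+\frac1{2\gamma}\|y-x\|^2\Big\}.
\end{equation}
We assume that $\omega:\R^d\times\R^d\to\R$ is continuous and that, for some $\eta>0$ and all $x,x',y$,
\begin{equation}\label{model}
\omega(y,y)=0,\qquad|\omega(x',y)-\omega(x,y)|\le\eta\,\|x'-x\|\max\{\|x-y\|,\|x'-y\|\}.
\end{equation}

For instance, let $c$ be a map with $\beta$-Lipschitz Jacobian $\nabla c$. Along $x_t=x+t(x'-x)$, the linearization $c(x_t)+\nabla c(x_t)(y-x_t)$ is Lipschitz in $t$, and its derivative has norm at most $\beta\|x'-x\|\|y-x_t\|$ almost everywhere. Taking $c=f$, the FB model satisfies \eqref{model} for $\eta\ge L$. Likewise, if $h$ is convex and $\ell$-Lipschitz, the prox-linear model $g(y)+h\big(c(x)+\nabla c(x)(y-x)\big)$ of the $(\rho+\ell\beta)$-weakly convex function $g+h\circ c$ satisfies \eqref{model} for $\eta\ge\ell\beta$.

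\begin{theorem}[Bi-Lipschitz equivalence: general envelopes]\label{t:models}
Suppose $\varphi$ is any proper lsc $\eta$-weakly convex function, $\omega$ is continuous and satisfies \eqref{model}, and $0<\gamma\eta\le1/100$. Then $\varphi_\gamma^\omega=e_\gamma\varphi\circ\Lambda$ for a map $\Lambda$ such that $\Lambda-I$ is $8\sqrt{\gamma\eta}$-Lipschitz and
\begin{equation}\label{displacement}
\|\Lambda(x)-x\|\le3\gamma\eta\,\|x-\prox_{\gamma\varphi}(x)\|\qquad\text{for all }x\in\R^d.
\end{equation}
In particular, $\Lambda$ is a bi-Lipschitz homeomorphism of $\R^d$.
\end{theorem}

\begin{proof}
Multiplying $\varphi$ and $\omega$ by $\gamma$, we may assume $\gamma=1$ and $\eta=\eps\le1/100$. Write $e=e_1\varphi$, $r=\nabla e$ and $\Delta=\varphi^\omega_1-e$. By Lemma~\ref{l:moreau}(iii), $r$ is $1$-Lipschitz.

We first estimate $\Delta$. Fix $x$, and let $p=\prox_\varphi(x)=x-r(x)$. By \eqref{model},
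\[
|\omega(x,y)|\le\eps\|x-y\|^2\le2\eps\|r(x)\|^2+2\eps\|y-p\|^2.
\]
By strong convexity, $\varphi(y)+\frac12\|y-x\|^2\ge e(x)+\frac{1-\eps}2\|y-p\|^2$. So the function minimized in \eqref{modelenv} is at least $e(x)-2\eps\|r(x)\|^2+\frac14\|y-p\|^2$, while its value at $p$ is at most $e(x)+\eps\|r(x)\|^2$. Being lsc, it has a minimizer $y$, and
\begin{equation}\label{Dsize}
|\Delta(x)|\le2\eps\|r(x)\|^2,\qquad\|y-p\|\le\sqrt{12\eps}\,\|r(x)\|.
\end{equation}
Let $x'\in\R^d$ and $\delta=\|x'-x\|$. Use this $y$ as a test point for $\varphi_1^\omega(x')$, and use $e(x')\ge e(x)+\langle r(x),x'-x\rangle-\delta^2/2$. This gives
\begin{align*}
\Delta(x')-\Delta(x)&\le\omega(x',y)-\omega(x,y)+\langle p-y,x'-x\rangle+\delta^2\\
&\le\eps\delta(\|x-y\|+\delta)+\|p-y\|\delta+\delta^2\\
&\le4\sqrt\eps\,\|r(x)\|\delta+2\delta^2.
\end{align*}
Exchanging $x$ and $x'$, and using $\|r(x')\|\le\|r(x)\|+\delta$, we obtain
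\begin{equation}\label{Dlip}
|\Delta(x')-\Delta(x)|\le4\sqrt\eps\,\|r(x)\|\delta+3\delta^2.
\end{equation}

Next, we absorb $\Delta$ by moving along $r$. For $|t|\le3\eps$, let $N(x,t)=e(x+tr(x))-e(x)$. Then $N(x,0)=0$, and
\begin{equation}\label{Nslope}
\partial_tN(x,t)=\langle r(x+tr(x)),r(x)\rangle\ge(1-|t|)\|r(x)\|^2\ge\tfrac23\|r(x)\|^2.
\end{equation}
If $r(x)\neq0$, then \eqref{Dsize} and \eqref{Nslope} give a unique $\tau(x)\in[-3\eps,3\eps]$ with $N(x,\tau(x))=\Delta(x)$. If $r(x)=0$, this equation holds with $\tau(x)=0$. The map $\Lambda(x)=x+\tau(x)r(x)$ satisfies $e\circ\Lambda=\varphi_1^\omega$ and \eqref{displacement}.

It remains to bound the Lipschitz constant of $\tau r$. The formula in \eqref{Nslope} gives
\[
|\partial_tN(x',t)-\partial_tN(x,t)|\le(1+|t|)\,\delta\,(2\|r(x)\|+\delta).
\]
Integrating in $t$, we get $|N(x',t)-N(x,t)|\le\sqrt\eps\,\|r(x)\|\delta+\delta^2$ for $|t|\le3\eps$. Together with \eqref{Nslope} and \eqref{Dlip}, this yields
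\begin{align*}
\tfrac23\|r(x)\|^2\,|\tau(x')-\tau(x)|&\le|N(x,\tau(x'))-N(x',\tau(x'))|+|\Delta(x')-\Delta(x)|\\
&\le5\sqrt\eps\,\|r(x)\|\delta+4\delta^2.
\end{align*}
Moreover, $\|\tau(x')r(x')-\tau(x)r(x)\|\le|\tau(x')-\tau(x)|\,\|r(x)\|+3\eps\delta$. Whether or not $r(x)$ vanishes, it follows that
\[
\limsup_{x'\to x}\frac{\|\tau(x')r(x')-\tau(x)r(x)\|}{\|x'-x\|}\le\tfrac{15}2\sqrt\eps+3\eps\le8\sqrt\eps.
\]
This holds at every $x\in\R^d$, so $\Lambda-I$ is $8\sqrt\eps$-Lipschitz. Since $8\sqrt\eps<1$, the last claim follows from the contraction principle.
\end{proof}

For the FB and DR methods, the flow of Section~\ref{s:transport} removes the need for a small stepsize.

\begin{corollary}[Bi-Lipschitz equivalence: Douglas-Rachford envelope]\label{c:moreau}
Suppose \eqref{A} holds, and $\mu>0$ satisfies $\mu(L+\rho)<1$. Then $\DRE$, $\FBE$ and $e_\mu\varphi$ are bi-Lipschitz equivalent.
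\end{corollary}

\begin{proof}
Fix $\eta>L+\rho$, and choose $0<s\le\min\{\gamma,\mu\}$ with $s\eta\le1/100$. Write $\sim$ for bi-Lipschitz equivalence. By \eqref{dualform}, Lemma~\ref{l:flow} and Theorem~\ref{t:models},
\[
\DRE\sim\FBE\sim E_\gamma\sim E_s\sim\varphi_s^{\mathrm{FB}}\sim e_s\varphi.
\]
The function $\varphi$ is $(L+\rho)$-weakly convex, so Lemma~\ref{l:flow} applies to the splitting $0+\varphi$ with stepsize $\mu$. It gives $e_s\varphi\sim e_\mu\varphi$.
\end{proof}

\begin{remark}
These results have the following consequences.
\begin{itemize}
\item Up to bi-Lipschitz equivalence, the DRE depends only on $\varphi$, and not on the splitting or the stepsize, as long as \eqref{A} holds. The same is then true of its order of growth around the minimizers, and of the volumes of its sublevel sets up to constant factors.
\item If $\varphi$ is convex, the DRE and the FBE are convex in suitable bi-Lipschitz coordinates. For the FBE, this was known when $f$ and $g$ are both convex \cite[Lemma 6]{THP}.
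\item Combining Theorem~\ref{t:models} with Theorems~\ref{t:segment} and \ref{t:transport} for the splitting $0+\varphi$, each envelope in Theorem~\ref{t:models} satisfies an identity of the form \eqref{epi}. It is topologically equivalent to $\varphi$ when $\varphi$ is finite.
\item As $\gamma\downarrow0$, \eqref{displacement} gives $\|\Lambda(x)-x\|=O(\gamma)(1+\|x\|)$. So $\Lambda$ and $\Lambda^{-1}$ tend to $I$ uniformly on bounded sets, as do $\prox_{\gamma f}$ and its inverse. Since $e_\gamma\varphi$ epi-converges to $\varphi$ \cite{RW}, so do $\varphi_\gamma^\omega$ and $\DRE$. This recovers the epi-approximation results of \cite{A23}, and extends them to all models satisfying \eqref{model}.
\end{itemize}
\end{remark}

\section{Examples}\label{s:examples}

The following examples, all with $d=1$, mark the limits of the results.

\begin{example}[The H\"older exponent]
Let $f=0$ and $g=|\cdot|$. Then $\DRE(z)=z^2/(2\gamma)$ for $|z|\le\gamma$. Any homeomorphism $\Psi$ with $\DRE=\varphi\circ\Psi$ satisfies $|\Psi(z)|=z^2/(2\gamma)$ there. Its inverse is therefore not H\"older continuous at $0$ with any exponent above $1/2$.
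\end{example}

\begin{example}[The stepsize range]
Let $f(x)=x^2/2$ and $g=0$, so that $L=1$. Then $\FBE(x)=(1-\gamma)x^2/2$, which is not topologically equivalent to $\varphi$ for any $\gamma\ge1$.

Next, let $f=0$ and $g(x)=|x^2-1|/2$, so that $\rho=1$, and let $\gamma>1$. The proximal subproblem is strictly concave on $[-1,1]$. Hence $\DRE(z)=e_\gamma g_+(|z|)$, where $g_+$ equals $g$ on $[1,\infty)$ and $+\infty$ elsewhere. The function $e_\gamma g_+$ is convex with unique minimizer $1$. So the only local maximizer of $\DRE$ is $0$, with value $1/(2\gamma)$. The only local maximizer of $\varphi$ has value $1/2$, so the two functions are not equivalent. Thus neither stepsize threshold in \eqref{A} can be raised.
\end{example}

\begin{example}[Weak convexity]
Let $f=0$ and $g(x)=|x|\big(2+\sin(2\log|x|)\big)$, with $g(0)=0$. This function is Lipschitz. For $x>0$ its derivative is $2+\sin(2\log x)+2\cos(2\log x)$, which changes sign infinitely often near $0$. So the unique global minimizer $0$ is a limit of other local minimizers. On the other hand, $g\ge|\cdot|$ and $g(0)=0$ imply $\DRE(z)=z^2/(2\gamma)$ for $|z|\le\gamma$. Hence the envelope is not equivalent to $\varphi$ for any $\gamma>0$, although it epi-converges to $\varphi$.
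\end{example}

\begin{example}[Constraints]
Let $f=0$, and let $g$ be the indicator function of $\{0\}$. For $\alpha>0$, $\lev_\alpha\DRE$ is a nondegenerate interval and $\lev_\alpha\varphi$ is a point. So the homotopy equivalence in Theorem~\ref{t:transport}(ii) cannot in general be replaced by a homeomorphism.
\end{example}

\begin{example}[Differentiability of $H$]
Let $G(x)=x^2/2+2|x|$ and $H(x)=x^2/2+|x|$. Then $G-H$ vanishes only at $0$, while $H^*-G^*$ vanishes on $[-1,1]$. So differentiability cannot be dropped from Theorem~\ref{t:toland}.
\end{example}

\section{Concluding remarks}\label{s:final}

For every stepsize allowed by \eqref{A}, the DRE is the Moreau envelope of the objective in bi-Lipschitz coordinates. When the objective is finite-valued, the DRE is the objective itself in coordinates that are Lipschitz with a locally $1/2$-H\"older inverse. These statements concern the functions: we do not claim that the DR iteration is conjugate to the proximal point iteration. We leave open whether the sublevel sets in Theorem~\ref{t:transport}(ii) are homeomorphic whenever $\dom g$ has nonempty interior. We also do not know the largest stepsize for which the equivalence in Theorem~\ref{t:models} holds for the prox-linear model.

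\end{document}
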